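# The Exact Complexity of the Proximal Mapping of the 1-path-norm of Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal mapping of the 1-path-norm of a shallow network can be computed by sorting the weights of each neuron and scanning a list of candidates (Latorre et al., 2020). We determine how far this can be improved. For $n$ hidden neurons, $m$ inputs, $p\le m$ outputs and parameter $\lambda$, its complexity in the algebraic computation tree model is

$$\Theta\big(nm\,[1+(1-\rho)\log(1+\rho p)]\big),\qquad \rho=\min\{1,\;1/(\lambda^2mp)\}.$$

The upper bound is deterministic. The lower bound is unconditional and holds even for randomized algorithms that may err. We also determine the deterministic complexity of solving the problem within a factor $1+\varepsilon$, and show that linear time becomes possible once both approximation and a probability of failure are allowed.

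## 1. Introduction

A proximal gradient method evaluates a proximal mapping at every iteration, so the cost of that mapping is a basic property of a regularizer. For many sparsity-inducing penalties the mapping is a soft-thresholding whose threshold depends on the input. The simplest algorithms find the threshold by sorting, and median selection then reduces the cost to linear time. Projection onto the $\ell_1$ ball is the standard example (Brucker, 1984; Duchi et al., 2008).

The *1-path-norm* (Neyshabur et al., 2015) appears to fit this pattern. Latorre et al. (2020) showed that, for shallow networks, its proximal mapping soft-thresholds the incoming and outgoing weights of each neuron. Their algorithm costs $O(m\log m+mp)$ per neuron when $m\ge p$. Evaluating their formulas with prefix sums already lowers this to $O(m\log m)$, which leaves the sort as the bottleneck.

This raises two questions: *can the two thresholds be found in linear time? If not, does it help to randomize, or to accept an inexact solution?* Our contributions are as follows.

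**Lower bound.** Linear time is impossible in general. For $\lambda^2=2/(mp)$, deciding whether a neuron loses all its incoming weights takes $\Omega(m\log p)$ operations, even with error probability $1/3$. When $m=p$, this one bit costs as much as sorting. Nothing is saved by processing many neurons together.

**Optimal algorithm.** We give an algorithm that matches the lower bound for every $(n,m,p,\lambda)$. It takes linear time when $p$ is bounded, when $\lambda\le(mp)^{-1/2}$, and when $\lambda\ge m^{-1/2}$.

**Approximation.** The obstacle does not depend on infinite precision. For the worst $\lambda$, with $p\ge2$ and $\varepsilon\le1/2$, the cost per neuron is:

| | exact | within a factor $1+\varepsilon$ |
|---|---|---|
| deterministic or zero-error | $\Theta(m\log p)$ | $\Theta(m\log\min\{p,1/\varepsilon\})$ |
| error probability $1/3$ | $\Theta(m\log p)$ | $O(m)+\tilde O(\varepsilon^{-2})$ |

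## 2. Problem Setup

A shallow network has weights $V\in\mathbb R^{n\times p}$ and $W\in\mathbb R^{n\times m}$, with rows $V_\nu$ and $W_\nu$. Given $(X,Y)$ and $\lambda>0$, the proximal mapping of the 1-path-norm minimizes

$$H(V,W)=\tfrac12\|V-X\|_F^2+\tfrac12\|W-Y\|_F^2+\lambda\sum_{\nu=1}^n\|V_\nu\|_1\|W_\nu\|_1 .$$

An *$\varepsilon$-solution* is a pair with $H(V,W)\le(1+\varepsilon)\min H$. By symmetry we assume $m\ge p$.

We use *algebraic computation trees* (Ben-Or, 1983). A node performs one of $+,-,\times,\div$ on inputs, real constants or earlier results, or branches on a sign. We also allow random nodes, each with finitely many children. The tree may depend arbitrarily on $(n,m,p,\lambda,\varepsilon)$. Its *cost* is $n(m+p)$, for reading the input, plus the worst-case expected number of nodes visited.

A *zero-error* algorithm always returns a valid answer. A *bounded-error* algorithm does so with probability at least $2/3$ on each input. All constants hidden in $O$ and $\Omega$ are absolute.

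With the convention $1/0=\infty$, put

$$N=\lambda^{-2},\qquad \rho=\min\Big\{1,\frac N{mp}\Big\},\qquad \mathcal C(\varepsilon)=nm\Big[1+(1-\rho)\log\big(1+\min\{\rho p,1/\varepsilon\}\big)\Big].$$

**Theorem 1 (Exact computation).** *A minimizer of $H$ can be computed deterministically at cost $O(\mathcal C(0))$. Every bounded-error algorithm for this task has cost $\Omega(\mathcal C(0))$.*

**Theorem 2 (Approximate computation).** *Let $0<\varepsilon\le1$.*

1. *An $\varepsilon$-solution can be computed deterministically at cost $O(\mathcal C(\varepsilon))$.*
2. *Every zero-error algorithm for this task has cost $\Omega(\mathcal C(\varepsilon))$.*
3. *There is a bounded-error algorithm of cost $O(n(m+B\log B))$, where $B=O(\varepsilon^{-2}\log^2(2m)\log(2n))$.*

Section 4 proves the upper bound of Theorem 1. Appendix A proves its lower bound, and Appendix B proves Theorem 2.

**Remark 1.** Counting the possible outputs gives no superlinear bound. A neuron has only $2^{m+p}$ possible supports, and the two thresholds reveal almost nothing about the order of its weights.

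## 3. A One-Dimensional Form

As Latorre et al. (2020) observe, $H$ separates over neurons and the optimal signs are those of the input. It therefore suffices to take $x\in\mathbb R_+^p$, $y\in\mathbb R_+^m$ and minimize

$$h(v,w)=\tfrac12\|v-x\|^2+\tfrac12\|w-y\|^2+\lambda\|v\|_1\|w\|_1\qquad\text{over }v,w\ge0 .$$

For a nonnegative vector $z$, let $z_{(1)}\ge z_{(2)}\ge\cdots$ be its sorted entries and $c_z(r)=|\{k:z_k>r\}|$ its *counting function*. Define

$$S_z(\tau)=\sum_k(z_k-\tau)_+=\int_\tau^\infty c_z(r)\,dr,\qquad Q_z(\tau)=\tfrac12\sum_k\min\{z_k,\tau\}^2=\int_0^\tau r\,c_z(r)\,dr .$$

Then, for all $\tau,\theta\ge0$,

$$h\big((x-\tau)_+,(y-\theta)_+\big)=Q_x(\tau)+Q_y(\theta)+\lambda S_x(\tau)S_y(\theta).\tag{1}$$

Set $x_{(p+1)}=0$ and $a_s=\lambda S_x(x_{(s)})$, so that

$$a_1=0,\qquad a_{s+1}-a_s=\lambda s\,(x_{(s)}-x_{(s+1)}).\tag{2}$$

Let $\alpha=N/s$ on $[a_s,a_{s+1})$ for $s\in[p]$, and $\alpha=0$ on $[a_{p+1},\infty)$. Let $\beta=c_y$. Finally, define

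$$\tau(\theta)=\lambda\int_\theta^\infty\alpha(r)\,dr,\qquad \Psi(\theta)=\int_\theta^\infty(r-\theta)\big(\alpha(r)-\beta(r)\big)\,dr .$$

The function $\Psi$ is $C^1$ and piecewise quadratic, with $\Psi''=\alpha-\beta$.

**Lemma 1 (Reduction).** *We have $\min h=\frac12\|y\|^2+\min_{\theta\ge0}\Psi(\theta)$. If $\theta$ minimizes $\Psi$, then $((x-\tau(\theta))_+,(y-\theta)_+)$ minimizes $h$. Every minimizer of $h$ has this form.*

*Proof.* By (2), $\tau(a_s)=x_{(s)}$. Linear interpolation gives $\lambda S_x(\tau(\theta))=\min\{\theta,a_{p+1}\}$.

Minimizing $h$ is the same as minimizing $\frac12\|v-x\|^2+\frac12\|w-y\|^2+\theta\|w\|_1$ over $v,w\ge0$ and $\theta\ge\lambda\|v\|_1$. Fix $\theta$. The unique best $w$ is $(y-\theta)_+$, which contributes

$$\tfrac12\|y\|^2-\tfrac12\sum_j(y_j-\theta)_+^2=\tfrac12\|y\|^2-\int_\theta^\infty(r-\theta)\beta(r)\,dr .$$

The unique best $v$ is the projection $(x-\tau(\theta))_+$ of $x$ onto the $\ell_1$ ball of radius $\theta/\lambda$, which contributes $Q_x(\tau(\theta))$. This quantity vanishes for $\theta\ge a_{p+1}$. On $(a_s,a_{s+1})$ its derivative is $s\tau\tau'=-\tau/\lambda=-\int_\theta^\infty\alpha$. Hence it equals $\int_\theta^\infty(r-\theta)\alpha(r)\,dr$. ∎

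The proof also gives

$$\Psi(\theta)=Q_x(\tau(\theta))-\tfrac12\sum_j(y_j-\theta)_+^2,\qquad \Psi'(\theta)=S_y(\theta)-\tau(\theta)/\lambda .\tag{3}$$

**Remark 2 (Realizability).** Take any two nonincreasing, right-continuous step functions of bounded support, with values in $\{0\}\cup\{N/s:s\in[p]\}$ and in $\{0,\dots,m\}$ respectively. They are the functions $\alpha$ and $\beta$ of some input: recover $x$ from (2), and place the entries of $y$ at the jumps of $\beta$, padding with zeros.

## 4. Computing the Proximal Mapping

Since $\Psi$ is nondecreasing beyond $a_{p+1}$, we only search $[0,a_{p+1}]$. If $\theta\in[a_s,a_{s+1})$ and $t=\beta(\theta)$, then $\Psi''(\theta)>0$ exactly when $st<N$. This is the hyperbola in the sparsity bound of Latorre et al. (2020). We order the weights only as finely as is needed to decide this inequality.

Call $t\in\{0,\dots,m-1\}$ a *cut of $y$* if $st<N\le s(t+1)$ for some $s\in[p]$. Call $s\in[p-1]$ a *cut of $x$* if $st<N\le(s+1)t$ for some $t\in[m]$. The cuts depend only on $(m,p,\lambda)$. Each $s$ produces at most one cut of $y$, and each $t$ at most one cut of $x$. A vector is *split at $k$* if its first $k$ entries are at least as large as all its other entries.

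**Lemma 2 (Splitting).** *Both vectors can be split at all their cuts with $O(m+(1-\rho)m\log(1+\rho p))$ operations.*

*Proof.* A list of length $\ell$ can be split at $k$ positions with $O(\ell\log(2+k))$ operations. Split at the middle one of these positions by linear-time selection (Blum et al., 1973), and recurse.

Suppose $\rho\le1/2$. In time $O(m)$, split $y$ into *dyadic parts*, the $j$-th holding the ranks in $(m2^{-j},m2^{1-j}]$. A cut $t$ inside this part comes from some $s<N/t<2^jN/m$. The total cost is therefore

$$O\Big(\sum_{j\ge1}m2^{-j}\log(2+2^jN/m)\Big)=O\big(m\log(2+N/m)\big).$$

For $x$, the same argument gives a cost of order $p\log(2+N/p)\le p\log(2+N/m)+p\log(m/p)$. Both costs are $O(m\log(2+\rho p))$.

Suppose $\rho>1/2$. A cut $t$ of $y$ satisfies $t+1\ge\rho m$ and comes from some $s\ge\rho p$. A cut $s$ of $x$ satisfies $s+1\ge\rho p$. So each vector has at most $(1-\rho)p+1$ cuts. In time $O(m)$, split off the *tails*, meaning the ranks at least $\rho m$ in $y$ and at least $\rho p$ in $x$. Splitting the tails then costs $O(((1-\rho)m+1)\log(3+\rho p))$. ∎

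**Lemma 3 (Search).** *If $x$ and $y$ are split at all their cuts, a minimizer $\theta$ of $\Psi$ and the value $\tau(\theta)$ can be found with $O(m)$ operations.*

*Proof.* The cuts divide each vector into blocks. Mark the point $a_{s+1}$ for every cut $s$ of $x$, and the point $y_{(t+1)}$ for every cut $t$ of $y$. Block maxima and prefix sums give both lists of marks in sorted order, and we merge them. This takes time $O(m)$.

Between consecutive marks, the truth value of $st<N$ is constant and known. Join adjacent intervals on which it is true into maximal *convex intervals*. The function $\Psi$ is convex on these and concave on the gaps. Its minimum is thus attained at $0$, at $a_{p+1}$, or in the closure of a convex interval.

The marks of $y$ alone divide the domain into stretches, each corresponding to one block of $y$ (an empty block if the stretch has only $t=0$). Along such a stretch, $st<N$ can only change from true to false. Along a stretch between marks of $x$, it can only change from false to true. Hence every stretch meets at most one convex interval. It suffices to treat each convex interval in time linear in the total size of the blocks whose stretches it meets.

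Call the entries of these blocks *live*. Every other entry lies on a known side of its threshold throughout the interval. Such entries enter (3) only through their count, sum and sum of squares, which prefix sums provide. We can therefore evaluate $\tau(\theta)$, $\Psi(\theta)$ and $\Psi'(\theta)$ in time linear in the number of live entries. For $\tau(\theta)$, we solve $\lambda S_x(\tau)=\theta$ by the median search of Brucker (1984).

Now probe at the median live entry of $y$, and at $\lambda S_x(z)$ for the median live entry $z$ of $x$. If a probe lies in the current interval, the sign of $\Psi'$ tells us which side to keep. If it lies outside, the side is already known. Either way, half of the live entries of each vector stop being live, so the costs form a geometric series. When no live entry remains, $\Psi$ is a known quadratic on the remaining interval. ∎

> **Algorithm 1. Proximal mapping of one neuron**
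>
> **Input:** $x\in\mathbb R^p$, $y\in\mathbb R^m$, $\lambda>0$.
>
> 1. Split copies of $|x|$ and $|y|$ at their cuts (Lemma 2).
> 2. Find a minimizer $\theta$ of $\Psi$, and $\tau(\theta)$ (Lemma 3).
> 3. Return $\operatorname{sign}(x)\circ(|x|-\tau(\theta))_+$ and $\operatorname{sign}(y)\circ(|y|-\theta)_+$.

**Time complexity of Algorithm 1.** The output is optimal by Lemma 1. By Lemmas 2 and 3, running the algorithm on all $n$ neurons costs $O(\mathcal C(0))$. This proves the upper bound of Theorem 1.

## 5. Hard Instances

Both lower bounds are trivial when $\rho=1$. Assume $\rho<1$, and put

$$\Delta=(1-\rho)m,\qquad M=(1-\rho)\rho p\le\Delta .$$

For $z\ge0$ we have $1+z\le(1+(1-\rho)z)/(1-\rho)$, and therefore

$$(1-\rho)\log(1+z)\le(1-\rho)\log\big(1+(1-\rho)z\big)+1 .$$

Every cost $T$ is at least $nm$. To prove $T=\Omega(\mathcal C(\varepsilon))$ it thus suffices to show

$$T=\Omega\big(n\Delta\log(1+Z)\big),\qquad Z=\min\{M,(1-\rho)/\varepsilon\}.\tag{4}$$

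For the same reason, we may assume that $Z$ exceeds any fixed constant.

**Lemma 4 (Levels).** *For every integer $1\le L\le M/2$ there are values $m\ge\alpha_1>\dots>\alpha_L$ in $\{N/s:s\in[p]\}$ such that $\alpha_i-\alpha_{i+1}\ge\Delta/(8L)$ for all $i\in[L]$, where $\alpha_{L+1}=0$.*

*Proof.* Let $q=\rho p=N/m$, $s_i=\lceil q\rceil+(i-1)\lceil M/(2L)\rceil$ and $\alpha_i=N/s_i$. Then

$$q\le s_i\le q+M/2+L\le q+M=\rho(2-\rho)p\le\min\{p,2q\}.$$

So $m/2\le\alpha_i\le m$, and consecutive values differ by at least $\frac N{4q^2}\cdot\frac M{2L}=\frac\Delta{8L}$. ∎

**Lemma 5 (Tied minima).** *Let $2\le L\le M/2$ and $d\ge1$ be integers with $d+3\le\Delta/(8L)$. There is an input $(x^*,y^*)$, with $y^*\in[0,L]^m$, whose function $\Psi^*$ has the following properties.*

1. *$\Psi^*\ge0$, and its zero set is $\{1,\dots,L-1\}\cup[L,\infty)$.*
2. *Near each $i\in[L-1]$, $\Psi^*(\theta)=\frac{\kappa_i}2(\theta-i)^2$ with $\kappa_i>0$.*
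3. *For each $i\in[L-1]$ there are $b_i<z_i$ in $(i,i+1)$ such that $y^*$ has one entry equal to $b_i$ and at least $d+1$ entries equal to $z_i$.*

*Proof.* Take the levels of Lemma 4, and let $\beta_i=\lceil\alpha_i\rceil-1$ and $\kappa_i=\alpha_i-\beta_i\in(0,1]$. Set $(\alpha,\beta)=(\alpha_1,\beta_1)$ on $[0,1)$ and $(\alpha,\beta)=(0,0)$ on $[L,\infty)$. On $[i,i+1)$, let the pair take the successive values

$$(\alpha_i,\beta_i),\quad(\alpha_{i+1},\beta_i),\quad(\alpha_{i+1},\beta_i-1),\quad(\alpha_{i+1},\beta_{i+1}).$$

Since $\alpha_i-\alpha_{i+1}\ge d+3$, the four values of $\alpha-\beta$ have signs $+,-,-,+$, and the last drop of $\beta$ is at least $d+1$. This gives property 3.

Let $\omega_1,\dots,\omega_4$ be the absolute values of these four differences. Give the pieces the lengths $\sigma/\omega_1$, $\sigma/\omega_2$, $\sigma'/\omega_3$, $\sigma'/\omega_4$, where $\sigma,\sigma'>0$ satisfy

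$$\sigma^2(\omega_1^{-1}+\omega_2^{-1})=\sigma'^2(\omega_3^{-1}+\omega_4^{-1})$$

and are scaled so that the lengths sum to one. Consider the function with second derivative $\alpha-\beta$ that starts at $i$ with value and slope zero. It rises over the first two pieces, falls by the same amount over the last two, and ends with slope zero.

These bumps, together with $\frac{\kappa_1}2(\theta-1)^2$ on $[0,1]$, join into a $C^1$ function that vanishes on $[L,\infty)$. By Remark 2 it is the function $\Psi^*$ of an input. ∎

**Remark 3.** For $\rho=1/2$ and $d=1$, Lemma 5 gives $\Omega(p)$ isolated global minimizers. The list of $O(p)$ candidates examined by Latorre et al. (2020) therefore has the right length up to a constant.

Many minima alone do not give a superlinear bound. The difficulty comes from hiding which weights lie between which minima, and this can be done in $L^{\Omega(\Delta)}$ ways. Appendix A perturbs the ties and shows that one computation path can serve only a small fraction of these assignments. Appendix B needs no exact ties. It shows that a nearly nonnegative $\Psi$, together with a prescribed third moment of $y$, forces most weights to avoid the half-integers.

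## 6. Related Work

The closest work is that of Latorre et al. (2020), from which we take the problem, the reduction to one neuron and the role of the hyperbola $st=\lambda^{-2}$. Later papers treat deep networks by reformulating the proximal step (Latorre et al., 2023) or by normalizing weights (Yang et al., 2022; Biswas, 2024). We know of no earlier superlinear lower bound for the shallow problem.

Selection removes the sort from several related computations. Examples include projection onto the $\ell_1$ ball, projection onto the $\ell_{1,\infty}$ ball (arXiv:2612.41356), and the proximal mapping of the nonconvex penalty $\ell_1^2-\eta\ell_2^2$ (Yu & Huang, 2026). Theorem 1 shows that the 1-path-norm behaves differently. Our upper bounds use multiple selection (Dobkin & Munro, 1981) and a geometric grouping of ranks similar to that of Birgé (1987).

Appendix B builds on Ben-Or (1983). Its instances resemble those used for the maximum gap problem (Lee & Wu, 1986), and its count of cubes is the argument behind Vitushkin's entropy bounds (see Yomdin & Comte, 2004).

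Appendix A borrows two ideas. Comparing leading terms at nearly degenerate inputs comes from Grigoriev et al. (1996). Combining this with derivatives and degree bounds comes from the work of Grigoriev & Karpinski (1997) and Grigoriev (1999) on randomized computation trees. Those papers treat hyperplane arrangements and polyhedra. Here the boundaries are curved, and the number that meet at a corner is far smaller than the dimension. We deal with this by moving all the corners into one complex fiber, using field embeddings.

## 7. Future Work: Other Models

Our lower bounds concern real arithmetic and comparisons, the operations used by the algorithms cited above. They do not cover floor functions or radix sorting of fixed-precision numbers. They are also worst-case statements. It would be useful to know how many convex intervals occur along actual training trajectories, and whether consecutive iterations can share the work of splitting.

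## A. Proof of the Lower Bound in Theorem 1

### A.1. Counting sharp points

We use two classical facts.

- If a polynomial is computed with $T$ additions, subtractions and multiplications, then it and all its first partial derivatives can be computed with $O(T)$ such operations (Baur & Strassen, 1983).
- A system of $R$ equations of degree at most two has at most $2^R$ isolated complex solutions (Bézout's inequality).

Let $f\ne0$ be a polynomial in $\xi=(\xi_1,\dots,\xi_G)\in(\mathbb C^2)^G$. Write $f_P$ for the nonzero homogeneous part of lowest degree of $\zeta\mapsto f(P+\zeta)$. For a nonempty set $I\subseteq[G]$, let $\nabla_I$ denote differentiation in the blocks indexed by $I$. Call $P$ *$I$-sharp* if the rational function $\det\nabla_I^2\log f_P$ is not identically zero.

**Lemma 6.** *Suppose $f$ is computed with $T$ additions, subtractions and multiplications. Any set of $I$-sharp points that agree in all blocks outside $I$ has size at most $2^{O(T+G)}$.*

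*Proof.* Take finitely many such points. Fix the blocks of $\zeta$ outside $I$ to a common value $\zeta'$ for which every $f_P$ and every one of the determinants remains a nonzero function of $\zeta_I$.

Each rational map $\zeta_I\mapsto\nabla_I\log f_P$ then has an invertible Jacobian on a nonempty Zariski-open set. The image of that set is constructible and has interior, so it contains a nonempty Zariski-open set. Choose a vector $c$ in all these images. For every $P$, the equation $\nabla_I\log f_P=c$ now has a nondegenerate solution.

The function $\delta^{-\deg f_P}f(P+\delta\zeta)$ is a polynomial in $(\delta,\zeta)$ that equals $f_P$ at $\delta=0$. By the implicit function theorem, each of these solutions persists for small $\delta\neq0$. In terms of $\xi=P+\delta\zeta$, we obtain an isolated solution, within $O(\delta)$ of $P$, of

$$\delta\,\nabla_If(\xi)=c\,f(\xi),\qquad \xi_{I^c}=P_{I^c}+\delta\zeta' .$$

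This system is the same for all our points, and for small $\delta$ the solutions are distinct. Introduce one variable and one equation for each operation in the computation of $f$ and $\nabla f$. The result is an equivalent system of $O(T+G)$ equations of degree at most two, to which Bézout's inequality applies. ∎

### A.2. The family of inputs

We prove (4) with $Z=M$ large. Let

$$K=\lfloor\sqrt M\rfloor,\qquad L=2K+1,\qquad d=\lfloor\Delta/(8L)\rfloor-3,\qquad D=dK=\Theta(\Delta).$$

Give every neuron the input $(x^*,y^*)$ of Lemma 5. A *group* is a pair $\gamma=(\nu,k)\in[n]\times[K]$, and $G=nK$ is the number of groups. For each group $(\nu,k)$, free the following entries of neuron $\nu$:

- the entry $b_{2k}$ and one entry $z_{2k}$, which become the *controls* $\xi_\gamma\in\mathbb R^2$;
- $d$ further entries $z_{2k}$, which become *data* variables.

Let $\eta\in\mathbb R^{nD}$ collect the data variables. A *labeling* $\pi$ partitions the $D$ data variables of each neuron $\nu$ into sets $\pi_{\nu,1},\dots,\pi_{\nu,K}$ of size $d$. The number of labelings is

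$$\big(D!/(d!)^K\big)^n\ge(K/e)^{nD}.\tag{5}$$

The *reference point* of $\pi$ has $\xi_{\nu,k}=(b_{2k},z_{2k})$ and $\eta_j=z_{2k}$ for $j\in\pi_{\nu,k}$. At this point every row of $Y$ is a permutation of $y^*$.

Fix $\pi$. For $\gamma=(\nu,k)$, abbreviate $b=b_{2k}$ and $z=z_{2k}$, and define the affine function of $\theta$

$$E_\gamma(\theta)=\tfrac12\Big[(b-\theta)^2+(d+1)(z-\theta)^2-\sum_{j\in\pi_\gamma}(\eta_j-\theta)^2-\sum_{l=1}^2(\xi_{\gamma,l}-\theta)^2\Big].$$

Let $(\eta,\xi)$ be close enough to the reference point. By (3) and Lemma 5, on a fixed neighborhood of each $i\in[2K]$ the function of neuron $\nu$ is

$$\Psi_\nu(\theta)=\frac{\kappa_i}2(\theta-i)^2+\sum_{k:\,2k\ge i}E_{\nu,k}(\theta).\tag{6}$$

On a neighborhood of $[L,\infty)$ it equals $\Psi^*$. Everywhere else it is positive, by compactness.

The function $E_\gamma$ vanishes identically exactly when

$$\xi_{\gamma,1}^r+\xi_{\gamma,2}^r=b^r+(d+1)z^r-\sum_{j\in\pi_\gamma}\eta_j^r\qquad(r=1,2).\tag{7}$$

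Since $b\ne z$, for $\eta$ near its reference value these equations have a solution $\xi=P$ near the reference controls. At $P$, the Jacobian of $\xi_\gamma\mapsto(E_\gamma(2k-1),E_\gamma(2k))$ is invertible. Let $A$ be the block-diagonal matrix formed by the inverses of these Jacobians.

Take $\xi=P+\delta Au$, where $u=(u_{\nu,i})_{\nu\in[n],\,i\in[2K]}$. Then $E_{\nu,k}(i)=\delta u_{\nu,i}+O(\delta^2)$ for $i\in\{2k-1,2k\}$. We say that these two coordinates *belong* to the group $(\nu,k)$. Every $E_\gamma$ has slope $O(\delta)$, so the minimum of (6) near $i$ is

$$\delta\Lambda_{\nu,i}(u)+O(\delta^2),\qquad \Lambda_{\nu,i}(u)=u_{\nu,i}+\big(\text{a linear form in the }u_{\nu,i'}\text{ with }i'>i\big).$$

Fix $u$ and let $\delta>0$ be small. Lemma 1 gives two cases.

- **Yes-input.** If all $\Lambda_{\nu,i}(u)>0$, each $\Psi_\nu$ is minimized only on $[L,\infty)$. Every minimizer of $H$ has $W=0$.
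- **No-input.** If some $\Lambda_{\nu,i}(u)<0$, that neuron has $\min h<\frac12\|y\|^2$. No minimizer of $H$ has $W=0$.

### A.3. A correct tree creates sharp points

Suppose a bounded-error algorithm has cost $T$. Append the test $\|W\|_F^2=0$, take a majority over a constant number of runs, and truncate using Markov's inequality. Remove divisions by carrying numerators and denominators. We obtain a distribution on finitely many deterministic trees in the variables $(\eta,\xi)$. They have depth $O(T)$, test only polynomials, and err with probability at most $1/100$ on each yes-input and each no-input.

Let $\mathbb F$ be the countable field generated by their constants and the entries of $x^*$ and $y^*$. For each $\pi$, choose $\eta^\pi$ close to its reference value, with coordinates algebraically independent over $\mathbb F$. Let $P^\pi$ and $A^\pi$ be the corresponding $P$ and $A$. A nonzero polynomial of $\mathbb F[\eta,\xi]$ remains nonzero when $\eta^\pi$ is substituted.

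Fix $\pi$ and make this substitution. List the coordinates of $u$ as $u_1,\dots,u_{2G}$, with $i$ increasing within each neuron. The *leading monomial* of $f\ne0$ is the monomial of $f_P(Au)$ with the least exponent of $u_{2G}$, with ties broken by the least exponent of $u_{2G-1}$, and so on. The leading monomial of a product is the product of the leading monomials.

Choose a vector $u^0$ with $1\gg u^0_1\gg\dots\gg u^0_{2G}>0$, so widely separated that:

- for each of the finitely many nonzero polynomials $f$ tested by the trees, the leading term of $f_P(Au^0)$ exceeds in absolute value the sum of the absolute values of its other terms;
- the term $u^0_{\nu,i}$ dominates $\Lambda_{\nu,i}(u^0)$ in the same sense.

Let $u^r$ be $u^0$ with its $r$-th coordinate negated, and put $\xi^r=P+\delta Au^r$ for $r=0,\dots,2G$. Take $\delta>0$ small enough. Then $\xi^0$ is a yes-input and all other $\xi^r$ are no-inputs. Moreover, each nonzero tested polynomial has at $\xi^r$ the sign of its leading term at $u^r$.

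Given a tree and a labeling, call a group *good* if the tree is correct on $\xi^r$ for both coordinates $r$ belonging to it. Call the labeling *successful* if the tree is correct on $\xi^0$ and at least $G/2$ groups are good. By Markov's inequality, each labeling fails to be successful with probability at most $1/100+4/100$. Fix a tree for which at least half of the labelings are successful.

Let $\pi$ be successful, with set of good groups $I$. Let $f\in\mathbb F[\eta,\xi]$ be the product of the nonzero polynomials tested on the path of $(\eta^\pi,\xi^0)$. It depends only on the leaf reached, and it is computed with $O(T)$ operations.

**Lemma 7.** *The point $P^\pi$ is $I$-sharp for $f(\eta^\pi,\cdot)$.*

*Proof.* Let $F(u)=f_P(Au)$, and let $\prod_ru_r^{\sigma_r}$ be the leading monomial. Suppose $r$ belongs to a good group. The tree answers differently on $\xi^0$ and $\xi^r$, so some test on the path of $\xi^0$ changes sign. The leading monomial of that test has an odd exponent of $u_r$. Hence $\sigma_r\ge1$.

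Along the curve $u_r=t^{(1+\deg F)^r}$, as $t\downarrow0$, every other monomial of $F$ is negligible compared with the leading one. Consequently

$$u_ru_s\,\partial_r\partial_s\log F\longrightarrow-\sigma_r\mathbf 1_{\{r=s\}} .$$

So $\det\nabla_I^2\log F\not\equiv0$. Since $A$ is block diagonal and invertible, the same holds for $f_P$. ∎

### A.4. Moving all sharp points to one fiber

Lemma 7 concerns a different polynomial $f(\eta^\pi,\cdot)$ for each labeling, whereas Lemma 6 needs a single one. Fix one vector $\eta^\circ$ whose coordinates are algebraically independent over $\mathbb F$.

By (7), the coordinates of $P^\pi$ are algebraic over $\mathbb F(\eta^\pi)$. The $\mathbb F$-isomorphism $\mathbb F(\eta^\pi)\to\mathbb F(\eta^\circ)$ that sends $\eta^\pi$ to $\eta^\circ$ therefore extends to an embedding of $\mathbb F(\eta^\pi,P^\pi)$ into $\mathbb C$. Let $\hat P^\pi$ be the image of $P^\pi$.

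The embedding carries the Taylor coefficients of $f(\eta^\pi,\cdot)$ at $P^\pi$ to those of $f(\eta^\circ,\cdot)$ at $\hat P^\pi$. Sharpness depends only on which integer polynomials in these coefficients vanish. Hence $\hat P^\pi$ is $I$-sharp for $f(\eta^\circ,\cdot)$.

The point $\hat P^\pi$ also solves (7) with $\eta=\eta^\circ$. So the set $\pi_\gamma$ determines the block $\hat P^\pi_\gamma$ up to the order of its two entries. Conversely, this block determines $\pi_\gamma$, because $\eta^\circ$ has distinct subset sums. In particular, $\pi\mapsto\hat P^\pi$ is injective.

We now count the successful labelings. There are $2^{O(T)}$ leaves and at most $2^G$ sets $I$. At most $G/2$ groups lie outside $I$, so the blocks of $\hat P^\pi$ outside $I$ take at most

$$\Big(2\binom Dd\Big)^{G/2}\le2^{G}(eK)^{nD/2}$$

values. Once the leaf, the set $I$ and these blocks are fixed, Lemma 6 leaves at most $2^{O(T+G)}$ labelings. Comparing with (5),

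$$\tfrac12(K/e)^{nD}\le2^{O(T+G)}(eK)^{nD/2}.$$

Since $G\le nD\le nm\le T$, this gives $T=\Omega(nD\log K)=\Omega(n\Delta\log(1+M))$, which is (4). ∎

## B. Proof of Theorem 2

### B.1. Upper bounds

Let $\delta=\varepsilon/8$. Call $\tilde z$ a *proxy* for $z$ if it has the same length and

$$(1+\delta)^{-1}c_z\le c_{\tilde z}\le(1+\delta)c_z .$$

Replacing $x$ and $y$ by proxies changes the right side of (1) by a factor of at most $(1+\delta)^2$, for all thresholds. By Lemma 1, optimal thresholds for the proxies, applied to the original vectors, therefore give a value at most $(1+\delta)^4\min h\le(1+\varepsilon)\min h$. By Lemma 3, it remains to build proxies that are split at all cuts.

*Proof of part 1.* If $1/\varepsilon\ge\rho p$, use Algorithm 1. Otherwise form the dyadic parts (if $\rho\le1/2$) or the tails (if $\rho>1/2$), as in Lemma 2. In each of them, the last rank is at most twice the first. Each can thus be covered greedily by $O(1/\delta)$ runs of consecutive ranks $k,\dots,k'$ with $k'-k\le\delta(k-1)$. Split at the ends of the runs, and replace every entry of a run by the minimum of that run.

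This changes $c_z(r)$ only if $k\le c_z(r)<k'$ for some run. The new value is then $k-1\ge c_z(r)/(1+\delta)$, so the result is a proxy. It is sorted within the parts or tails, and hence split at all cuts. The cost per neuron is $O(m+(1-\rho)m\log(1+1/\varepsilon))$. ∎

*Proof of part 3.* Let $k=\lceil m/\log_2(2m)\rceil$ and $B=\lceil8\delta^{-2}\log_2^2(2m)\ln(12n)\rceil$. Consider one of the $2n$ vectors, $z$, and let $\ell$ be its length. If $\ell\le k$ or $\delta k<4$, sort it at cost $O(m+B\log B)$.

Otherwise select and sort its $k$ largest entries, at cost $O(m)$. Draw $B$ independent uniform samples from the other entries and sort them. Let $\hat c$ be their counting function. Replace those other entries by the sorted list whose counting function is $\lfloor(\ell-k)\hat c/B\rfloor$.

An empirical distribution function of $B$ samples has uniform error above $t$ with probability at most $2e^{-2Bt^2}$ (Massart, 1990). Take $t=\delta k/(4m)$. With probability at least $1-1/(6n)$, the counting function changes everywhere by at most $tm+1\le\delta k/2$. It changes only where $c_z\ge k$, so we have obtained a sorted proxy. A union bound over the $2n$ vectors finishes the proof. ∎

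### B.2. Lower bound

Ben-Or (1983) proved that a subset of $\mathbb R^R$ accepted by a deterministic tree of depth $T$ has at most $2^{O(T+R)}$ connected components. We need a version that is useful even when the set is connected. A *half-integer* is an element of $\mathbb Z+\frac12$.

**Lemma 8.** *Let $L$ be a positive integer, and let $\mathcal A\subseteq[0,L]^R$ be the set accepted by a deterministic tree of depth $T$. If no point of $\mathcal A$ has more than $R/2$ half-integer coordinates, then $|\mathcal A\cap\mathbb Z^R|\le2^{O(T+R)}L^{R/2}$.*

*Proof.* For each integer point of $\mathcal A$, take the closed unit cube centered there. Choose a point of $\mathcal A$ in this cube with the largest number of half-integer coordinates. Let $F$ be the affine subspace obtained by fixing those coordinates.

By maximality, $\mathcal A$ misses the relative boundary of the face that $F$ cuts from the cube. So the component of $\mathcal A\cap F$ through the chosen point lies in the cube.

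There are at most $2^RL^{R/2}$ possible subspaces $F$. Each set $\mathcal A\cap F$ has at most $2^{O(T+R)}$ components by Ben-Or's theorem, and each component lies in at most $2^R$ cubes. ∎

*Proof of part 2.* Let $\phi(\theta)=\sin^4(\pi\theta)$ and $C_0=\|\phi'''\|_\infty>1$. With $Z$ as in (4), assumed large, put

$$L=\Big\lfloor\Big(\frac Z{32C_0}\Big)^{1/3}\Big\rfloor,\qquad d=\Big\lfloor\frac\Delta{8L}\Big\rfloor,\qquad D=dL .$$

Then $2\le L\le M/2$ and $D\ge\Delta/16$. Since $Z\le\Delta$ and $\varepsilon mZ\le\Delta$, we also have

$$C_0L^3(1+\varepsilon m)\le\Delta/16\le D.\tag{8}$$

Take the levels of Lemma 4. Let $\alpha=\alpha_i$ on $[i-1,i)$, let $\alpha=0$ on $[L,\infty)$, and let $\beta=\lfloor\alpha\rfloor$. Remark 2 gives an input $(x^*,y^*)$ with $y^*\in[0,L]^m$, in which $y^*$ has at least $d$ entries equal to each $i\in[L]$. As $0\le\alpha-\beta\le1$,

$$\Psi^*\ge0,\qquad\int_0^L\Psi^*\le L^3/6 .$$

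Give this input to every neuron. In each neuron, free $d$ entries of each value $i\in[L]$, and collect all freed entries in $\eta\in\mathbb R^{nD}$.

Given a zero-error algorithm of cost $T$, run it for at most $2T$ steps. *Accept* $\eta$ if all of the following hold:

- the algorithm has halted with an output satisfying $H(V,W)\ge\frac12\|Y\|_F^2$;
- $\eta\in[0,L]^{nD}$;
- $\sum_j\eta_j^3=nd\sum_{i=1}^Li^3$.

These checks take $O(nm)$ further operations.

*Many integer points are accepted.* Permuting the freed entries within each neuron gives at least $(L/e)^{nD}$ integer points, as in (5). At each of them $\min H=\frac12\|Y\|_F^2$ by Lemma 1, so each is accepted with probability at least $1/2$. Fix the random choices so that at least half of them are accepted. Let $\mathcal A$ be the set accepted by the resulting deterministic tree, which has depth $O(T)$.

*Accepted points have few half-integer coordinates.* Let $\eta\in\mathcal A$ and $\mu_\nu=-\min\Psi_\nu\ge0$. The algorithm never errs, so $\min H\ge\frac{1-\varepsilon}2\|Y\|_F^2$. By Lemma 1, $\sum_\nu\mu_\nu\le\varepsilon nmL^2/2$.

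By (3), $\int_0^L\Psi_\nu$ equals a constant minus $\frac16\sum_jY_{\nu j}^3$. The third-moment check therefore gives $\sum_\nu\int_0^L\Psi_\nu=n\int_0^L\Psi^*$. Hence

$$\sum_\nu\int_0^L(\Psi_\nu+\mu_\nu)\le\tfrac12nL^3(1+\varepsilon m).\tag{9}$$

The functions $\phi$, $\phi'$ and $\phi''$ vanish at the integers, and $\alpha$ is constant between consecutive integers. So $\int_0^L\phi'\alpha=0$ and $\int_0^L\phi'''=0$. Writing $\beta_\nu$ for the counting function of row $\nu$ and integrating by parts twice,

$$\sum_j\phi(Y_{\nu j})=\int_0^L\phi'\beta_\nu=-\int_0^L\phi'\Psi_\nu''=-\int_0^L\phi'''\,(\Psi_\nu+\mu_\nu)\le C_0\int_0^L(\Psi_\nu+\mu_\nu).$$

Now $\phi\ge0$, and $\phi=1$ at the half-integers. Summing over $\nu$ and using (8) and (9) shows that $\eta$ has at most $nD/2$ half-integer coordinates.

Lemma 8 now gives

$$\tfrac12(L/e)^{nD}\le2^{O(T+nD)}L^{nD/2}.$$

Since $nD\le nm\le T$, we conclude that $T=\Omega(nD\log L)=\Omega(n\Delta\log(1+Z))$, which is (4). ∎
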